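# Sharp penalties for the strong consistency of information criteria for the number of directions of extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butsch and Fasen-Hartmann estimate the number of directions of extremes from the $k_n$ largest observations. They show that BICL and BICU, with penalties $\log k_n$ and $2\log k_n$ per direction, are weakly consistent and that the AIC is not. We determine how far these results can be strengthened. The dimension is fixed, tails follow power laws, $k_n$ grows regularly, and there are at least two bias directions with a common probability $\rho_n\gg(\log n)/k_n$. A nondecreasing penalty $c_n=o(k_n)$ is then strongly consistent if $\sum_n\sqrt{c_n}\,e^{-c_n/2}/(n\rho_n)<\infty$. This condition is also necessary when observations pass quickly through the bias directions as the threshold varies, which we verify in additive models. In that case the minimal penalty is $2\log(1/\rho_n)$ to first order, instead of the classical $2\log\log n$. Moreover, BICL overestimates infinitely often whenever $k_n\rho_n^2$ is bounded, and no constant below the $2$ in BICU works for all polynomial $k_n$. The same mechanism makes the AIC strongly consistent when it selects its threshold among all integers, provided there are at least two extreme directions and the assumptions hold at $k_n\asymp\sqrt{n\log n}$.

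## 1. Introduction

A first step in the analysis of multivariate extremes is to find the groups of components that can be large together. For a regularly varying vector $\mathbf X\in\mathbb R^d_+$, such groups correspond to the faces
$$C_\beta=\{\mathbf x\in\mathbb R_+^d:\|\mathbf x\|=1,\ x_j>0\iff j\in\beta\},\qquad\emptyset\ne\beta\subseteq\{1,\dots,d\},$$
of the simplex. Goix et al. [4] detect relevant faces by thickening them, and Simpson et al. [15] use hidden regular variation. Meyer and Wintenberger [9, 10] project the $k$ largest observations, divided by a threshold, onto the simplex and count the hits of each face. Some faces are hit although they have no mass in the limit. These *bias directions* are removed in [10] by an AIC, which also selects $k$.

Butsch and Fasen-Hartmann [1] study the number $s^*$ of extreme directions when the bias directions have a common probability $\rho_n$. They prove that the AIC is inconsistent and introduce weakly consistent criteria: the QAIC and two Bayesian criteria, BICL and BICU. In [2] they treat growing dimensions, where the AIC can be consistent as well. These are statements in probability along one deterministic sequence $k_n$. We are not aware of almost sure results in this setting.

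In classical order selection, a penalty of order $\log\log n$ already gives strong consistency. See Hannan and Quinn [6] and Nishii [11], van Handel [5] for Markov chains, and Gassiat and van Handel [3] for mixtures. One would therefore expect BICL and BICU to be strongly consistent by a wide margin.

This expectation fails because of the projection. As the threshold rises, an observation moves through several faces, and under additive noise it stays in a bias direction only briefly. A positive fraction of the $k_n$ extremes visits these directions, but only about $k_n\rho_n$ are there at one time. The bias counts are thus renewed about $1/\rho_n$ times while $n$ doubles.

We work in fixed dimension, with power-law tails, regularly growing $k_n$, at least two equally likely bias directions and $k_n\rho_n/\log n\to\infty$ (Assumption A). Brief visits are formalized in Assumption B. Under these assumptions we prove three results.

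1. A nondecreasing penalty $c_n=o(k_n)$ is strongly consistent if and only if
$$\sum_n\frac{\sqrt{c_n}\,e^{-c_n/2}}{n\rho_n}<\infty.\tag{1.1}$$
Under the rate condition used in [1] to derive the BIC, BICU passes this test and BICL fails it.
2. For $1\le c_n\le3\log n$, the probability of an error at some $k\in[k_n,2k_n]$ has exact order $\min\{1,\sqrt{c_n}e^{-c_n/2}/\rho_n\}$.
3. If $s^*\ge2$ and the assumptions hold at $k_n\asymp\sqrt{n\log n}$, the AIC with threshold selection over all $k$ is strongly consistent. Hence the inconsistency theorem of [1] does not extend to the two-step procedure.

The proofs use several known ideas. The change from an iterated to a single logarithm is familiar from increments of empirical processes (Stute [16]). The test (1.1) and our grid follow the pattern for stationary Gaussian processes (Pickands [12], Qualls and Watanabe [13]). Changes of measure are standard for scan statistics (Siegmund and Yakir [14]). Here the thresholds are order statistics and the counts may be barely larger than $\log n$, so we work with the counts directly and not with a Gaussian limit process.

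**Structure of the paper.** Section 2 introduces the criteria and the assumptions. Section 3 treats the Bayesian criteria and Section 4 the AIC. Section 5 verifies the assumptions in two models, and Section 6 concludes. All proofs are in the appendix.

**Notation.** The norm $\|\cdot\|$ is the $L_1$-norm and $\mathbf 1$ is the vector of ones. Without an index, $c$ and $C$ are positive constants that may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$. Asymptotic statements and series refer to sufficiently large $n$. Finally, $\Psi(x)=x^{-1/2}e^{-x/2}$ and $\psi(x)=x\Psi(x)$. Both decrease on $[1,\infty)$.

## 2. Preliminaries

### 2.1. Extreme directions and residence intervals

Let $\mathbf X,\mathbf X_1,\mathbf X_2,\dots$ be i.i.d. and regularly varying in $\mathbb R_+^d$ with index $\alpha>0$. Let $\pi$ be the Euclidean projection onto the simplex. The *residence interval* of $\mathbf x$ in direction $\beta$ is
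$$I_\beta(\mathbf x)=\{t\in(0,\|\mathbf x\|):\pi(\mathbf x/t)\in C_\beta\}.$$
We have $t\,\pi(\mathbf x/t)=(\mathbf x-y\mathbf 1)_+$, where $y$ solves $\sum_j(x_j-y)_+=t$. Hence, with $\max\emptyset=0$,
$$I_\beta(\mathbf x)=(a_\beta,b_\beta]\cap(0,\|\mathbf x\|),\quad a_\beta=\sum_{j\in\beta}\big(x_j-\min_{i\in\beta}x_i\big),\quad b_\beta=\sum_{j\in\beta}\big(x_j-\max_{i\notin\beta}x_i\big).\tag{2.1}$$
Intervals of different directions are disjoint. Write $I_\beta=I_\beta(\mathbf X)$, $q_\beta(t)=\mathbb P(t\in I_\beta)$ and $\bar F(t)=\mathbb P(\|\mathbf X\|>t)$. The limit $p_\beta=\lim_{t\to\infty}q_\beta(t)/\bar F(t)$ exists by [9, Proposition 2]. The *extreme directions* form the set $\mathcal S=\{\beta:p_\beta>0\}$, and $s^*=|\mathcal S|$.

### 2.2. Information criteria

Let $U_{n,k}$ be the $(k+1)$th largest of $\|\mathbf X_1\|,\dots,\|\mathbf X_n\|$, and put
$$T_n(\beta,k)=\#\{i\le n:U_{n,k}\in I_\beta(\mathbf X_i)\}.$$
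Sort the nonzero counts as $T_1\ge\dots\ge T_{\hat r}$. The multinomial model with $s$ free cells and $\hat r-s$ equally likely cells has maximal log-likelihood
$$\ell_{n,k}(s)=\log\frac{k!}{\prod_jT_j!}+\sum_{j\le s}T_j\log\frac{T_j}k+\sum_{j>s}T_j\log\hat\rho^{\,s},\qquad\hat\rho^{\,s}=\frac{\sum_{j>s}T_j}{k(\hat r-s)}.$$
The criteria of [1, 10] are
$$\begin{aligned}
\mathrm{AIC}_{n,k}(s)&=-\ell_{n,k}(s)+s,\\
\mathrm{BICL}_{n,k}(s)&=-2\ell_{n,k}(s)+s\log k+s\log\frac{k}{2\pi T_1},\\
\mathrm{BICU}_{n,k}(s)&=-2\ell_{n,k}(s)+2s\log k+s\log\frac{\hat r}{2\pi(\hat r-s)}.
\end{aligned}$$

**Definition 2.1.** Given a sequence $k_n$, a *criterion with penalty $c_n$* has the form
$$-2\ell_{n,k}(s)+sc_n+\mathrm{rem}_{n,k}(s),$$
where the remainder is a function of $n,k,s$ and the counts, and $|\mathrm{rem}_{n,k}(s)|\le A_0$ for a constant $A_0$ and all $k_n\le k\le2k_n$. Its smallest minimizer over $1\le s\le\hat r$, or over $1\le s\le\hat r-1$, is $\hat s_n(k)$. We set $\hat s_n(k)=1$ if $\hat r=1$. The criterion is *strongly consistent* if almost surely $\hat s_n(k_n)=s^*$ for all large $n$.

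Thus $2\,\mathrm{AIC}$, BICL and BICU have penalties $2$, $\log k_n$ and $2\log k_n$.

### 2.3. Bias directions

**Assumption A.**

- **(A1)** $\|\mathbf X\|$ has a density $f$ with $f(t)\asymp t^{-\alpha-1}$ as $t\to\infty$.
- **(A2)** There are a set $\mathcal B$ of $m\ge2$ bias directions and constants $q_0,\gamma>0$ such that $q_\beta(t)\sim q_0t^{-\alpha-\gamma}$ for $\beta\in\mathcal B$. For $\beta\notin\mathcal S\cup\mathcal B$ and large $t$, $q_\beta(t)=0$.
- **(A3)** $k_n=\lfloor\kappa(n)\rfloor$, where $\kappa>0$ is continuously differentiable and $v\kappa'(v)/\kappa(v)$ eventually stays in a compact subset of $(0,1)$. Define $u(v)$ by $\bar F(u(v))=\kappa(v)/v$, and set
$$u_n=u(n),\qquad\rho_n=\frac1m\sum_{\beta\in\mathcal B}\frac{q_\beta(u_n)}{\bar F(u_n)},\qquad\lambda_n=k_n\rho_n.$$
We require $\lambda_n/\log n\to\infty$.
- **(A4)** For $\beta,\beta'\in\mathcal B$, $q_\beta(t)/q_{\beta'}(t)=1+O((\lambda_n\log n)^{-1/2})$, uniformly for $t/u_n$ in compact subsets of $(0,\infty)$.

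It follows that $u_n\asymp(n/k_n)^{1/\alpha}$ and $\rho_n\asymp u_n^{-\gamma}$. Each of $k_n$, $u_n$ and $1/\rho_n$ lies between two positive powers of $n$ and changes by a bounded factor when $n$ doubles. Moreover, $\log u(v)$ is an increasing bi-Lipschitz function of $\log v$ for large $v$.

Let $\omega(W)$ be the expected number of endpoints in $W$ of the nonempty intervals $I_\beta$, $\beta\in\mathcal B$. Endpoints do not exceed $\|\mathbf X\|$, so
$$\omega([t,\infty))\le2m\bar F(t).\tag{2.2}$$

**Assumption B.** There are $\delta>0$ and $\beta_1\in\mathcal B$ such that, for large $t$, all $h>0$ and all $\beta,\beta'\in\mathcal B$:

- **(B1)** $\omega([t,t+h])\le Cht^{-\alpha-1}$;
- **(B2)** $\mathbb P(t\in I_{\beta_1},\,t+h\notin I_{\beta_1})\ge ct^{-\alpha-\gamma}\min\{1,h/t^{1-\gamma}\}$;
- **(B3)** $\mathbb P(t\in I_\beta,\,t+h\in I_{\beta'})\le Ct^{-\alpha-\gamma}(t^{1-\gamma}/h)^\delta$.

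**Remark 2.2.** Conditions (A2) and (A4) express the equal-bias model of [1] through the law of $\mathbf X$. We do not assume a fixed ordering of the bias counts. Assumption B says that a visit to a bias direction near level $t$ has length about $t^{1-\gamma}$.

For $\mathbf z\in\mathbb R_+^{\mathcal B}$ and $\emptyset\ne J\subseteq\mathcal B$, let $\bar z$ be the mean of all entries. Let $\mathbf z^J$ arise from $\mathbf z$ by replacing the entries outside $J$ by their mean. With $0\log0=0$, define
$$\Lambda_J(\mathbf z)=2\sum_{\beta\in\mathcal B}z_\beta\log(z^J_\beta/\bar z).$$
We write $\Lambda_{(j)}$ when $J$ indexes the $j$ largest entries.

**Lemma 2.3.** *Suppose Assumption A holds. Fix $A\ge2$ and let $\eta_n=(\log n)/\sqrt{k_n}$. There are events $\Omega_n$ with $\mathbb P(\Omega_n^c)=O(n^{-3})$ on which the following holds uniformly in $k_n/A\le k\le Ak_n$, with deterministic error bounds.*

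*(a) $|n\bar F(U_{n,k})/k-1|\le\eta_n$.*

*(b) $T_n(\beta,k)$ equals $(1+o(1))kp_\beta$ for $\beta\in\mathcal S$, equals $(1+o(1))nq_0U_{n,k}^{-\alpha-\gamma}$ for $\beta\in\mathcal B$, and vanishes otherwise.*

*(c) $\ell_{n,k}(s^*)-\ell_{n,k}(s)\ge ck_n$ for $s<s^*$. With $\mathbf z=(T_n(\beta,k))_{\beta\in\mathcal B}$ and $1\le j\le m$,*
$$2\ell_{n,k}(s^*+j)-2\ell_{n,k}(s^*)=\Lambda_{(j)}(\mathbf z).$$

The conclusions of [1, Theorems 3.1 and 5.5] remain valid in this setting.

**Proposition 2.4.** *Suppose Assumption A holds. If $c_n\to\infty$ and $c_n=o(k_n)$, then $\mathbb P(\hat s_n(k_n)=s^*)\to1$. For the AIC and every deterministic $k_n'\asymp k_n$, $\liminf_n\mathbb P(\hat s_n(k_n')>s^*)>0$.*

## 3. Bayesian information criteria

### 3.1. Strong consistency for the number of directions

**Theorem 3.1.** *Suppose Assumption A holds. Consider a criterion whose penalty $c_n\ge1$ is eventually nondecreasing and satisfies $c_n=o(k_n)$.*

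*(a) If the series (1.1) converges, the criterion is strongly consistent.*

*(b) If it diverges and Assumption B holds, then almost surely $\hat s_n(k_n)>s^*$ for infinitely many $n$.*

Part (a) does not use Assumption B. The laws satisfying B are therefore the least favorable ones under A.

**Corollary 3.2.** *Suppose Assumptions A and B hold.*

*(a) The penalty $2\log(1/\rho_n)+b\log\log n$ is strongly consistent if and only if $b>3$. No positive multiple of $\log\log n$ is strongly consistent.*

*(b) BICL is strongly consistent if and only if $\sum_n\sqrt{\log n}/(n\rho_n\sqrt{k_n})<\infty$. It fails whenever $k_n\rho_n^2$ is bounded.*

*(c) BICU is strongly consistent if and only if $\sum_n\sqrt{\log n}/(nk_n\rho_n)<\infty$. For $k_n\rho_n\asymp(\log n)^b$ with $b>1$, this means $b>3/2$.*

*(d) Let $k_n=\lfloor n^\zeta\rfloor$ with $\gamma/(\alpha+\gamma)<\zeta<1$. The penalty $a\log k_n$, $a>0$, is strongly consistent if and only if*
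$$a>\frac{2\gamma(1-\zeta)}{\alpha\zeta}.$$
*The right-hand side increases to $2$ as $\zeta\downarrow\gamma/(\alpha+\gamma)$.*

*(e) The penalty $2\log k_n+b\log\log k_n$ is strongly consistent for every $b>1$. For $b=1$ it fails if $k_n\rho_n\asymp\log n\,\log\log n$.*

**Remark 3.3.**

(a) The BIC is derived in [1] under their condition (C3), namely $k_n\rho_n^{5/3}\to\infty$ and $k_n\rho_n^2\to0$. Under Assumptions A and B, BICU is strongly consistent throughout this regime, and BICL is strongly consistent nowhere in it.

(b) Assumption B cannot be omitted from Theorem 3.1(b). If $\omega([t,2t])=O(t^{-\alpha-\gamma})$, the proof shows that the classical condition $\sum_n\psi(c_n)/n<\infty$ suffices. An example is the equal mixture of a Pareto$(\alpha)$ variable on the first axis of $\mathbb R^3$ and Pareto$(\alpha+\gamma)$ variables on the other two.

(c) The QAIC is strongly consistent under Assumption A. Up to terms free of $s$, it equals $\sum_{j\le s}\log(T_j/k)+(\hat r-s)\log\hat\rho^{\,s}+s$. The argument of [1, Theorem 3.8] applies pathwise on $\Omega_n$: by Lemma 2.3(b), the excess over the value at $s^*$ tends to $s-s^*$ for $s>s^*$ and to infinity for $s<s^*$.

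### 3.2. Consistency over a range of thresholds

In practice one plots $\hat s_n(k)$ against $k$ and looks for a plateau. The next theorem gives the probability that the plateau is broken.

**Theorem 3.4.** *Suppose Assumptions A and B hold and $1\le c_n\le3\log n$. Then*
$$\mathbb P\big(\hat s_n(k)\ne s^*\text{ for some }k_n\le k\le2k_n\big)\asymp\min\Big\{1,\frac{\sqrt{c_n}\,e^{-c_n/2}}{\rho_n}\Big\}.$$
*The upper bound requires only Assumption A.*

For BICU the order is $\sqrt{\log n}/(k_n\rho_n)$, which tends to zero. For BICL it tends to zero if and only if $k_n\rho_n^2/\log n\to\infty$. This agrees qualitatively with the wind speed analysis in [1, Section 7], where BICU has a clearer plateau than BICL, although we do not claim that those data satisfy our assumptions.

## 4. Akaike information criterion with threshold selection

The two-step AIC, in the form given in [1, Section 3.2], chooses a minimizer $\hat k_n$ of
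$$\Phi_n(k)=\frac1k\min_{1\le s\le\hat r}\mathrm{AIC}_{n,k}(s)+\frac kn$$
and reports the AIC estimate $\hat s_n(\hat k_n)$. We minimize over all $1\le k<n$.

**Theorem 4.1.** *Suppose $s^*\ge2$, Assumption A holds with $\kappa(v)=\sqrt{v\log v}$, and (B1) and (B3) hold. Then almost surely, for all large $n$,*
$$\hat k_n\asymp\sqrt{n\log n}\qquad\text{and}\qquad\hat s_n(\hat k_n)=s^*.$$

For this $\kappa$, condition (A3) amounts to $\gamma<\alpha$. By Proposition 2.4, the AIC is not even weakly consistent at any deterministic threshold of the same order. Rapid renewal helps here: close to every $k$ there is a $k'$ with almost equal bias counts, and $\Phi_n$ prefers $k'$ if the AIC overfits at $k$.

## 5. Examples

A Pareto$(\alpha)$ variable has tail $y^{-\alpha}$ for $y\ge1$.

### 5.1. A one-factor model

**Proposition 5.1.** *Let $X_j=R_0+R_j$ for $j=1,2,3$, where $R_0,\dots,R_3$ are independent Pareto$(\alpha)$ variables and $\alpha>1$. Then $s^*=4$ and $\mathcal B$ consists of the three pairs. Assumptions A and B hold with $\gamma=1$ for every $k_n$ satisfying (A3).*

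In this model BICL with $k_n=\lfloor n^\zeta\rfloor$ is weakly consistent for all $1/(\alpha+1)<\zeta<1$, but strongly consistent only for $\zeta>2/(\alpha+2)$. For $1<\alpha\le2$ the two-step AIC is strongly consistent, whereas BICL at $k_n=\lfloor\sqrt{n\log n}\rfloor$ is not.

### 5.2. Bounded noise

Let $d$ and $\alpha>0$ be arbitrary and
$$\mathbf X=R\,\mathbf 1_\Gamma/|\Gamma|+\boldsymbol\varepsilon.$$
Here $\Gamma$ is a random nonempty subset of $\{1,\dots,d\}$ with indicator vector $\mathbf 1_\Gamma$, the noise $\boldsymbol\varepsilon\ge\mathbf 0$ is bounded, and $R$ is Pareto$(\alpha)$ and independent of $(\Gamma,\boldsymbol\varepsilon)$. The extreme directions are the possible values of $\Gamma$. For $\beta\notin\mathcal S$ put
$$g_\beta=|\beta|\,\mathbb E\Big[\big(\min_{j\in\beta\setminus\Gamma}\varepsilon_j-\max_{j\notin\beta}\varepsilon_j\big)_+;\ \Gamma\subsetneq\beta\Big].$$

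**Proposition 5.2.** *Suppose at least two $g_\beta$ are positive and all positive ones are equal. Then (A1), (A2) and Assumption B hold with $\gamma=1$. For $k_n$ satisfying (A3), condition (A4) holds if $k_n\rho_n^3\log n=O(1)$.*

In this family, Assumption B is thus a consequence of the equal-bias model.

## 6. Conclusion

Under Assumptions A and B, the series (1.1) decides which nondecreasing penalties $c_n=o(k_n)$ are strongly consistent. It separates BICL from BICU and shows that the leading constant of BICU cannot be lowered uniformly over polynomial thresholds. Adding $bs\log\log k_n$ with $b>1$ makes BICU strongly consistent under Assumption A alone. Under the conditions of Theorem 4.1, threshold selection removes the inconsistency of the AIC. Our results do not cover growing dimensions, unequal bias probabilities, the MSEIC of [1], or threshold selection on a coarse grid.

## Appendix A. Proofs

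### A.1. Proofs of Section 2

**Proof of Lemma 2.3.** The variable $\bar F(U_{n,k})$ is the $(k+1)$th smallest of $n$ independent uniform variables. By Chernoff's bound, (a) fails for a given $k$ with probability at most $2e^{-c\log^2n}$.

Given $U_{n,k}=t$, the counts are multinomial with $k$ trials and probabilities $q_\beta(t)/\bar F(t)$. Under (a) we have $t\asymp u_n$, and every nonzero mean is at least $c\lambda_n$. A relative deviation larger than $(\log n/\lambda_n)^{1/4}$ has probability at most $2e^{-c\sqrt{\lambda_n\log n}}$, which is smaller than any power of $1/n$. A union bound gives (a) and (b).

By (b), $\hat r=s^*+m$ and the $s^*$ largest counts belong to $\mathcal S$. This gives the identity in (c). Let $p_1\ge\dots\ge p_{s^*}$ be the positive limits, let $s<s^*$ and put $P=\sum_{j=s+1}^{s^*}p_j$. As in [1], Jensen's inequality gives
$$\frac{\ell_{n,k}(s^*)-\ell_{n,k}(s)}k\to\sum_{j=s+1}^{s^*}p_j\log p_j-P\log\frac P{s^*+m-s}\ge P\log\frac{s^*+m-s}{s^*-s}>0.\qquad\square$$

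**Proof of Proposition 2.4.** Condition on the threshold as above. By (A4), the means of the bias counts differ by $o(\sqrt{\lambda_n})$, and their cell probabilities tend to zero. After common centering and scaling, these counts therefore converge to independent standard normal variables $N_\beta$. A Taylor expansion shows that $\Lambda_{(j)}=O_{\mathbb P}(1)$ and that $\Lambda_{(1)}$ converges in law to $\frac m{m-1}(\max_\beta N_\beta-\bar N)^2$. This limit exceeds $2$ with positive probability. Both claims follow from Lemma 2.3(c). $\square$

### A.2. Proofs of Section 3

#### A.2.1. Poisson embedding and the likelihood ratio

Let $\tau_1<\tau_2<\dots$ be the arrival times of an independent Poisson process of rate one. Then $\Pi=\sum_i\delta_{(\tau_i,\mathbf X_i)}$ is a Poisson process with intensity $\mu=\mathrm{Leb}\otimes\mathbb P_{\mathbf X}$. For $\beta\in\mathcal B$ put
$$D_\beta(v,t)=(0,v]\times\{\mathbf x:t\in I_\beta(\mathbf x)\},\qquad Y_\beta(v,t)=\Pi(D_\beta(v,t)).$$
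The vector of bias counts is exactly $\mathbf z=\mathbf Y(\tau_n,U_{n,k})$. We add the condition $|\tau_n/n-1|\le\eta_n$ to $\Omega_n$, which preserves $\mathbb P(\Omega_n^c)=O(n^{-3})$.

For $c_n=o(k_n)$ and $k_n\le k\le2k_n$, Lemma 2.3(c) gives, on $\Omega_n$,
$$\hat s_n(k)\ne s^*\ \Longrightarrow\ \Lambda_J(\mathbf z)\ge|J|(c_n-2A_0)\text{ for some }J\ne\emptyset,\tag{A.1}$$
$$\Lambda_{(1)}(\mathbf z)>c_n+2A_0\ \Longrightarrow\ \hat s_n(k)>s^*.\tag{A.2}$$
Note that $s^*+1$ is a candidate because $m\ge2$.

Below, $x$ is a level with $1\le x\le4\log n$, and $\sigma^2=\lambda_n/x$. Thus $\sigma\to\infty$, and all bounds are uniform in $x$. For $v\asymp n$ and $t\asymp u_n$, (A4) gives
$$\mu(D_\beta(v,t))\asymp\lambda_n,\qquad\mu(D_\beta(v,t))-\mu(D_{\beta'}(v,t))=O\big(\sqrt{\lambda_n/\log n}\big)=O(\sigma).\tag{A.3}$$

Let $H(y)=y\log y-y+1$. Maximizing the multinomial likelihood shows that
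$$\Lambda_J(\mathbf z)=2\bar z\sum_\beta H(z_\beta^J/\bar z)=2\sup\Big\{\langle\boldsymbol\theta,\mathbf z\rangle:\sum_\beta e^{\theta_\beta}=m,\ \boldsymbol\theta\text{ constant outside }J\Big\}.\tag{A.4}$$

**Lemma A.1.**

*(a) $\Lambda_J(\mathbf z+w\mathbf 1)\le\Lambda_J(\mathbf z)$ for $w\ge0$.*

*(b) For fixed $A>1$, the function $\sqrt{\Lambda_J}$ is $C\lambda^{-1/2}$-Lipschitz on $[\lambda/A,A\lambda]^m$.*

*(c) Let $\boldsymbol\xi$ have $m$ independent Poisson$(\lambda)$ entries. For $2\le x\le\lambda$ and $y\ge0$,*
$$\mathbb P\big(\Lambda_J(\boldsymbol\xi)\ge|J|x-y,\ \boldsymbol\xi\in[\lambda/2,2\lambda]^m\big)\le C\Psi(x)e^{2y}.$$

*Proof.* (a) Every $\boldsymbol\theta$ in (A.4) satisfies $\langle\boldsymbol\theta,\mathbf 1\rangle\le0$ by Jensen's inequality.

(b) We have $\partial_\beta\Lambda_J=2\log(z_\beta^J/\bar z)$, and $\log^2y\le CH(y)$ on compact subsets of $(0,\infty)$. Hence $\|\nabla\Lambda_J\|^2\le C\Lambda_J/\lambda$ on the cube.

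(c) First let $J=\{\beta\}$. Given the total $M$ of the entries, $\xi_\beta$ is binomial$(M,1/m)$. Moreover $\Lambda_J=g(\xi_\beta)$, where $g(j)$ is $2M$ times the Kullback–Leibler divergence of Bernoulli$(j/M)$ from Bernoulli$(1/m)$. On the cube, $M\ge\lambda$ and $j/M$ is bounded away from $0$ and $1$. Stirling's formula then gives
$$\mathbb P(\xi_\beta=j\mid M)\le CM^{-1/2}e^{-g(j)/2}.$$
The function $g$ is convex and vanishes at $M/m$. By Pinsker's inequality, $g(j)\ge4(j-M/m)^2/M$. Hence $|g'|\ge2\sqrt{x'/M}$ wherever $g\ge x'$. Summing two geometric series, the probability that $\Lambda_J\ge x'$ on the cube is at most $C\Psi(x')$ for $1\le x'\le\lambda$. If $y\le x/2$, take $x'=x-y$. If $y>x/2$, then $\Psi(x)e^{2y}\ge1$ and there is nothing to prove.

Now let $|J|\ge2$. We have $\Lambda_J(\boldsymbol\xi)\le\Lambda_{\mathcal B}(\boldsymbol\xi)\le2\lambda\sum_\beta H(\xi_\beta/\lambda)$. Chernoff's bound gives $\mathbb P(\lambda H(\xi_\beta/\lambda)\ge a)\le2e^{-a}$, so $\mathbb Ee^{3\Lambda_J/8}\le C$. The probability in question is therefore at most $Ce^{-3x/4+3y/8}\le C\Psi(x)e^{2y}$. $\square$

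#### A.2.2. The upper bound

We use Kiefer's inequality [7]. For $M$ i.i.d. vectors in $\mathbb R^p$ with distribution function $F$ and empirical distribution function $F_M$, and for $\epsilon>0$,
$$\mathbb P\big(\sqrt M\sup|F_M-F|>y\big)\le C_{p,\epsilon}\,e^{-(2-\epsilon)y^2},$$
uniformly in $M$, $F$ and $y\ge0$. By monotone limits, the supremum also covers orthants with some strict inequalities.

**Proposition A.2.** *Suppose Assumption A holds and fix $A>1$. Let $V\subseteq[n/A,An]$ and $W\subseteq[u_n/A,Au_n]$ be compact intervals, with $V$ of length at most $An/x$. Then*
$$\mathbb P\big(\Lambda_J(\mathbf Y(v,t))\ge|J|x\text{ for some }(v,t)\in V\times W,\ J\ne\emptyset\big)\le C\Big(1+\frac{n\omega(W)}{\sigma^2}\Big)\Psi(x).$$

*Proof.* We may assume that $x$ exceeds a large constant. Cutting at quantiles of $\omega$, split $W$ into at most $C(1+n\omega(W)/\sigma^2)$ pieces, each of which is a point or an open interval $W'$ with $n\omega(W')\le\sigma^2$. It suffices to prove the bound $C\Psi(x)$ for one piece $W'$.

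**Step 1: An independent core.** Write $V=[v_0,v_1]$. For $(v,t)\in V\times W'$, the set $D_\beta(v,t)$ lies between
$$K'_\beta=(0,v_0]\times\{\mathbf x:W'\subseteq I_\beta(\mathbf x)\}\quad\text{and}\quad\bar K_\beta=(0,v_1]\times\{\mathbf x:W'\cap I_\beta(\mathbf x)\ne\emptyset\}.$$
An interval that meets $W'$ without containing it has an endpoint in $W'$, and this cannot happen when $W'$ is a point. Hence $\mu(\bar K_\beta\setminus K'_\beta)\le C\sigma^2$.

By (A.3), the numbers $\mu(K'_\beta)$ differ by $O(\sigma^2)$. Since $x$ is large, their minimum $\lambda$ satisfies $\lambda\asymp\lambda_n$. Shorten the time intervals to obtain $K_\beta\subseteq K'_\beta$ with $\mu(K_\beta)=\lambda$, and put $G_\beta=\bar K_\beta\setminus K_\beta$. Then $\mu(G_\beta)\le C\sigma^2$. Since residence intervals are disjoint, the sets $K_\beta$ are disjoint from each other and from every $G_{\beta'}$.

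Let $\xi_\beta=\Pi(K_\beta)$ and $w(v,t)=\min_\beta\mu(D_\beta(v,t)\setminus K_\beta)\in[0,C\sigma^2]$. Then
$$\Delta=\sigma^{-1}\sup_{V\times W'}\|\mathbf Y(v,t)-\boldsymbol\xi-w(v,t)\mathbf 1\|$$
is independent of $\boldsymbol\xi$.

**Step 2: $\mathbb Ee^{a\Delta}$ is bounded for every fixed $a$.** Let $M=\Pi(G_\beta)$ and $\nu=\mu(G_\beta)$. Given $M$, the points in $G_\beta$ are i.i.d. By (2.1), $D_\beta(v,t)$ is an orthant in the variables $(\tau,a_\beta,-b_\beta,-\|\mathbf x\|)$. Kiefer's inequality yields
$$\sup_{v,t}|(\Pi-\mu)(D_\beta(v,t)\cap G_\beta)|\le\sqrt M\,\Xi+|M-\nu|,\qquad\mathbb E[e^{\Xi^2}\mid M]\le C.$$
Now $a\sqrt M\,\Xi/\sigma\le\Xi^2+a^2M/(4\sigma^2)$. Since $M$ is Poisson with mean at most $C\sigma^2$, both $M/\sigma^2$ and $|M-\nu|/\sigma$ have bounded exponential moments of every fixed order. The claim follows from (A.3) and Hölder's inequality.

**Step 3: Conclusion.** Outside an event of probability $Ce^{-c\lambda}+Ce^{-x}\le C\Psi(x)$, we have $\boldsymbol\xi\in[\lambda/2,2\lambda]^m$ and $\Delta\le x$. Then $\sigma\Delta=o(\lambda)$, and Lemma A.1(a,b) gives
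$$\sqrt{\Lambda_J(\mathbf Y(v,t))}\le\sqrt{\Lambda_J(\boldsymbol\xi)}+C\Delta/\sqrt x.$$
Thus $\Lambda_J(\mathbf Y(v,t))\ge|J|x$ forces $\Lambda_J(\boldsymbol\xi)\ge|J|x-C\Delta$. Condition on $\Delta$ and apply Lemma A.1(c). The resulting bound is $C\Psi(x)\mathbb Ee^{C\Delta}\le C\Psi(x)$. $\square$

#### A.2.3. The lower bound

Suppose Assumptions A and B hold. Fix a large constant $A_1$. For $v\asymp n$ and $t\asymp u_n$, let $v^\pm=v(1\pm A_1\eta_n)$ and $W=[t,t+u_n/k_n]$. Define
$$\begin{aligned}
K_\beta&=(0,v^-]\times\{\mathbf x:W\subseteq I_\beta(\mathbf x)\},\qquad K=\bigcup_{\beta\in\mathcal B}K_\beta,\\
G&=\big((0,v^+]\times\{\mathbf x:W\cap I_\beta(\mathbf x)\ne\emptyset\text{ for some }\beta\in\mathcal B\}\big)\setminus K,\\
Q&=(0,v^-]\times\{\mathbf x:\|\mathbf x\|\in W\}.
\end{aligned}\tag{A.5}$$
The sets $K_\beta$ are disjoint from each other and from $G\cup Q$. Put $\lambda=\mu(K_{\beta_1})$. By (A1), (B1) and (A.3),
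$$\lambda\asymp\lambda_n,\qquad\mu(K_\beta)=\lambda+O(\sigma),\qquad\mu(Q)\asymp1,\qquad\mu(G)\le C(\eta_n\lambda_n+1)=o(\sigma).\tag{A.6}$$
The last relation holds because $\eta_n\lambda_n/\sigma=\sqrt{x\rho_n}\,\log n\to0$.

Define $\boldsymbol\theta$ by $e^{\theta_{\beta_1}}=1+(m-1)\epsilon$ and $e^{\theta_\beta}=1-\epsilon$ for $\beta\ne\beta_1$. Choose $\epsilon>0$ so that $\lambda\sum_\beta\theta_\beta e^{\theta_\beta}=x/2$. The sum is asymptotic to $m(m-1)\epsilon^2/2$, so $\epsilon\asymp1/\sigma$. In particular, $\max_\beta|\theta_\beta|\le A_2/\sigma$ for a constant $A_2$. With $g=\sum_\beta\theta_\beta\mathbb 1_{K_\beta}$ and $L=\int g\,d\Pi$, define the event
$$E=\{L>x/2+A_2,\ \Pi(G)\le\sigma,\ \Pi(Q)\ge1\}.$$
On $E$ we have $\langle\boldsymbol\theta,\mathbf Y\rangle>x/2$ throughout $[v^-,v^+]\times W$. Moving the largest entry of $\boldsymbol\theta$ to the largest count can only increase this inner product. By (A.4),
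$$\text{on }E,\qquad\Lambda_{(1)}(\mathbf Y(v',t'))>x\quad\text{for all }(v',t')\in[v^-,v^+]\times W.\tag{A.7}$$

**Lemma A.3.** *Let $E$ and $E'$ be two such events, with primes marking the objects of the second.*

*(a) $\mathbb P(E)\asymp\Psi(x)$.*

*(b) If $(n,x)=(n',x')$, then $\mathbb P(E\cap E')\le C\Psi(x)\exp\{-c\,\mu(K_{\beta_1}\setminus K'_{\beta_1})/\sigma^2\}$.*

*(c) If $\mu(K\cap K')\le\min\{\sigma\sigma',\lambda/2,\lambda'/2\}$, then $\mathbb P(E\cap E')\le C\,\mathbb P(E)\mathbb P(E')$.*

*Proof.* For bounded $h$ with support of finite measure, let $\mathbb P_h$ have density $\exp\{\int h\,d\Pi-\int(e^h-1)\,d\mu\}$. Under $\mathbb P_h$, the process $\Pi$ is Poisson with intensity $e^h\mu$. By (A.6),
$$\int(e^g-1)\,d\mu=O(1),\qquad\int ge^g\,d\mu=\frac x2+O(1),\qquad\int g^2e^g\,d\mu\asymp x.\tag{A.8}$$
A Poisson variable $M$ with mean at least $c\lambda_n$ has atoms of size at most $C/\sqrt{\lambda_n}$. Hence $\theta_{\beta_1}M$ falls in any unit interval with probability at most $C\sigma/\sqrt{\lambda_n}=C/\sqrt x$. Consequently,
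$$\sup_y\mathbb E\big[e^{-(\theta_{\beta_1}M-y)/2};\ \theta_{\beta_1}M>y\big]\le C/\sqrt x.\tag{A.9}$$

(a) The event $\{\Pi(G)\le\sigma,\Pi(Q)\ge1\}$ is independent of $L$ and has probability at least $c$. By (A.8),
$$\mathbb P(L>x/2+A_2)\asymp e^{-x/2}\,\mathbb E_g\big[e^{-(L-x/2)};\ L>x/2+A_2\big].$$
The expectation is at most $C/\sqrt x$ by (A.9). Under $\mathbb P_g$, the Berry–Esseen error for $L$ is $O(\lambda_n^{-1/2})=o(x^{-1/2})$. By (A.8), $L-x/2$ therefore falls in $(A_2,A_2+1]$ with probability at least $c/\sqrt x$. This gives the lower bound.

(b) Put $h=(g+g')/2$. Then
$$\mathbb P(E\cap E')\le\mathbb E\big[e^{(L'-x/2)/2};\,L>x/2\big]=e^{-x/2+\int(e^h-1)d\mu}\;\mathbb E_h\big[e^{-(L-x/2)/2};\,L>x/2\big].$$
The last factor is at most $C/\sqrt x$ by (A.9). Moreover,
$$\int(e^h-1)\,d\mu=O(1)-\frac12\int(e^{g/2}-e^{g'/2})^2\,d\mu.$$
On $K_{\beta_1}\setminus K'_{\beta_1}$ we have $g\ge c/\sigma$ and $g'\le0$, which proves (b).

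(c) Put $h=g+g'$. Then $\int(e^h-1)\,d\mu=O(1)+\int(e^g-1)(e^{g'}-1)\,d\mu=O(1)$. Thus
$$\mathbb P(E\cap E')\le Ce^{-(x+x')/2}\,\mathbb E_h\big[e^{-(L-x/2)-(L'-x'/2)};\ L>x/2,\ L'>x'/2\big].$$
The counts in $K_{\beta_1}\setminus K'$ and $K'_{\beta_1}\setminus K$ are independent, with means at least $c\lambda$ and $c\lambda'$. The first enters only $L$ and the second only $L'$. Condition on all other points and apply (A.9) twice. This gives the bound $C\Psi(x)\Psi(x')$, and (a) completes the proof. $\square$

**Proposition A.4.** *Let $t_i\asymp u_n$ be a grid of spacing $u_n^{1-\gamma}/x$ filling an interval of length $\asymp u_n$, and let $v_i\asymp n$. Let $E_i$ be the event at $(v_i,t_i)$ and $S=\sum_i\mathbb 1_{E_i}$. Then*
$$\mathbb ES\asymp\psi(x)/\rho_n,\qquad\mathbb ES^2\le C\big(\mathbb ES+(\mathbb ES)^2\big).$$

*Proof.* There are $\asymp x/\rho_n$ grid points, so Lemma A.3(a) gives the first claim. For $i<j$, Assumption B yields
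$$\mu(K_{i,\beta_1}\setminus K_{j,\beta_1})\ge c\lambda_n\min\Big\{1,\frac{j-i}x\Big\}-C,\qquad\mu(K_i\cap K_j)\le C\lambda_n\Big(\frac x{j-i}\Big)^\delta.$$
If $j-i\ge A_3x^{1+1/\delta}$ with $A_3$ large, Lemma A.3(c) applies. For the remaining pairs, Lemma A.3(b) gives $\mathbb P(E_i\cap E_j)\le C\Psi(x)e^{-c\min\{x,j-i\}}$. The sum of $e^{-c\min\{x,l\}}$ over $1\le l\le A_3x^{1+1/\delta}$ is bounded uniformly in $x$. $\square$

#### A.2.4. Proof of Theorem 3.1

Let $N$ run through the powers of two. By monotonicity, (1.1) converges if and only if $\sum_N\psi(c_N)/\rho_N$ does. By the Borel–Cantelli lemma, $\Omega_n$ almost surely occurs for all large $n$. Write $U_n=U_{n,k_n}$. On $\Omega_n$,
$$|\tau_n/n-1|\le\eta_n,\qquad|\log(U_n/u_n)|\le C\eta_n.\tag{A.10}$$

**(a)** Convergence forces $c_n\to\infty$. Put $x=\min\{c_N-2A_0,\,3\log N\}$ and $v_i=N(1+i/\lceil x\rceil)$. Since $\eta_N=o(1/x)$, (A.10) shows that for $0\le i<\lceil x\rceil$ and $n\in[v_i,v_{i+1}]$,
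$$(\tau_n,U_n)\in[v_{i-1},v_{i+2}]\times W_i,\qquad W_i=[u(v_{i-1}),u(v_{i+2})].$$
Each point belongs to at most four of the $W_i$, so $N\sum_i\omega(W_i)\le Ck_N$ by (2.2). By (A.1) and Proposition A.2, the probability that $\Omega_n$ occurs and $\hat s_n(k_n)\ne s^*$ for some $n\in[N,2N]$ is at most
$$C\Big(x+\frac{xk_N}{\lambda_N}\Big)\Psi(x)\le\frac{C\psi(x)}{\rho_N}\le\frac{C\psi(c_N)}{\rho_N}+C\sqrt{\frac{\log N}N}.$$
This is summable, which proves (a). In the situation of Remark 3.3(b) we have $N\sum_i\omega(W_i)\le C\lambda_N$, and the bound becomes $C\psi(x)$.

**(b) Step 1: Infinitely many events $E_i$ occur with positive probability.** Put $x_N=c_{2N}+2A_0$. Then $\sum_N\psi(x_N)/\rho_N=\infty$. Discard those $N$ with $x_N>4\log N$, which contribute a finite sum. For a large integer $j_1$, keep only large $N=2^j$ with $j$ in one residue class modulo $j_1$ on which the series still diverges.

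For each remaining $N$, use the events of Proposition A.4 with $(n,x)=(N,x_N)$, the grid in $[u(5N/4),u(7N/4)]$, and $v_i=u^{-1}(t_i)$. Consider two events from blocks $N<N'$. For large $j_1$ we have $t'\ge2t$. With $\delta'=\delta\min\{\gamma,1\}$, (B3) and (A2) give
$$\mu(K\cap K')\le C\lambda_N(t')^{-\delta'}\qquad\text{and}\qquad\mu(K\cap K')\le C\lambda_{N'}N/N'.$$
For large $N$ and $j_1$, these bounds are at most $\lambda/2$ and $\lambda'/2$, respectively. Their geometric mean is at most $\sigma\sigma'$, because $x_N,x_{N'}\le4\log N'$ and $t'$ exceeds a positive power of $N'$. Hence Lemma A.3(c) applies.

Let $S^{(L)}$ count the events that occur in the first $L$ remaining blocks. Together with Proposition A.4, we obtain $\mathbb ES^{(L)}\to\infty$ and $\mathbb E(S^{(L)})^2\le C(\mathbb ES^{(L)})^2$ for large $L$. By the Kochen–Stone lemma [8], the probability that infinitely many events occur is at least $\limsup_L(\mathbb ES^{(L)})^2/\mathbb E(S^{(L)})^2>0$.

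**Step 2: Each event produces an error.** Suppose $E$ occurs at $(v,t)$ in block $N$, and $\Omega_n$ occurs for all $n\in[N,2N]$. Let $n^\pm$ be the integers nearest to $v(1\pm A_1\eta_N/2)$. If $A_1$ is large enough, (A.10) and the bi-Lipschitz property of $u$ give
$$\tau_n\in[v^-,v^+]\ \text{ for }n^-\le n\le n^+,\qquad U_{n^-}<t,\qquad U_{n^+}>t+u_N/k_N.$$
Since $\Pi(Q)\ge1$, one of the first $n^-$ observations has a norm $t_0\in W$. The integer
$$\#\{i\le n:\|\mathbf X_i\|>t_0\}-k_n$$
is negative at $n^-$ and positive at $n^+$. It changes by at most one at each step, because $k_{n+1}-k_n\in\{0,1\}$ for large $n$. It therefore vanishes at some $n$ in between, and there $U_n=t_0$. By (A.7) and (A.2), $\hat s_n(k_n)>s^*$.

**Step 3.** Overestimation thus occurs infinitely often with positive probability. This event is invariant under finite permutations of $\mathbf X_1,\mathbf X_2,\dots$, so it has probability one by the Hewitt–Savage law. $\square$

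#### A.2.5. Proofs of Corollary 3.2 and Theorem 3.4

**Proof of Corollary 3.2.** In (a), the penalty differs by $O(1)$ from the eventually increasing sequence $2\gamma\log u_n+b\log\log n$. The terms of (1.1) then have order $n^{-1}(\log n)^{(1-b)/2}$. For $c_n=O(\log\log n)$ the series diverges, because $1/\rho_n$ exceeds a positive power of $n$. Parts (b) and (c) follow by substitution. In (d) and (e), the terms have order
$$n^{-1+\gamma(1-\zeta)/\alpha-a\zeta/2}\sqrt{\log n}\qquad\text{and}\qquad\frac{(\log n)^{(1-b)/2}}{n\lambda_n},$$
respectively. For (e), use $\lambda_n\ge\log n$. $\square$

**Proof of Theorem 3.4.** The asserted order is at least $cn^{-3/2}$, so $\Omega_n^c$ is negligible.

For the upper bound we may assume $x=c_n-2A_0\ge1$, since the bound is trivial otherwise. Apply (A.1) and Proposition A.2 with $V=[n(1-\eta_n),n(1+\eta_n)]$ and $W=[u_n/A,Au_n]$ for a large $A$. By (2.2), the resulting bound is $C\psi(c_n)/\rho_n$.

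For the lower bound, apply Proposition A.4 with $x=c_n+2A_0$, $v_i=n$ and the grid in $\{t:5k_n/4\le n\bar F(t)\le7k_n/4\}$. On $E_i\cap\Omega_n$, the window of $E_i$ contains the norm of one of the first $n$ observations. By Lemma 2.3(a), this norm equals $U_{n,k}$ for some $k\in[k_n,2k_n]$. Then $\hat s_n(k)>s^*$ by (A.7) and (A.2). Finally,
$$\mathbb P(S>0)\ge\frac{(\mathbb ES)^2}{\mathbb ES^2}\ge c\min\{1,\psi(c_n)/\rho_n\}.\qquad\square$$

### A.3. Proof of Theorem 4.1

Here $k_n=\lfloor\sqrt{n\log n}\rfloor$ and $\lambda_n\asymp k_n(k_n/n)^{\gamma/\alpha}$. Thus (A3) forces $\gamma<\alpha$, and $\lambda_n$ exceeds a positive power of $n$. All exceptional events below have probability $O(n^{-3})$, so the Borel–Cantelli lemma applies to them.

**Step 1: Location of $\hat k_n$.** Put $e_n(k)=-\ell_{n,k}(\hat r)\ge0$. By Stirling's formula,
$$e_n(k)=\frac12\sum_{j\le\hat r}\log(2\pi T_j)-\frac12\log(2\pi k)+O(1/T_{\hat r}).\tag{A.11}$$
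Also $e_n(k)+1\le\min_s\mathrm{AIC}_{n,k}(s)\le e_n(k)+\hat r$. Hence $\Phi_n(k_n)\le C\sqrt{(\log n)/n}$, whereas $\Phi_n(k)\ge1/k+k/n$. This gives $n^{1/3}\le\hat k_n\le Ck_n$.

The proof of Lemma 2.3 shows that, outside an exceptional event, every extreme direction has count at least $ck$ for all $k$ in this range. Since $s^*\ge2$, (A.11) gives $e_n(k)\ge c\log n$ there. Therefore $k_n/A\le\hat k_n\le Ak_n$ for a constant $A$. From now on we use Lemma 2.3 with $2A$ in place of $A$.

**Step 2: Nearly equal bias counts occur close to every threshold.** Let $l=\lceil\log^2n\rceil$. Take the $O(l^2)$ points $t_i=iu_n/l^2$ in $[u_n/A',A'u_n]$, where $A'$ is large. Define $K_{i,\beta},K_i,G_i,Q_i$ as in (A.5), with $v=n$ and the longer windows $W_i=[t_i,t_i+lu_n/k_n]$. Let $K^\circ_{i,\beta}=K_{i,\beta}\setminus\bigcup_{j\ne i}K_j$. By (A1), (B1) and (B3),
$$\mu(Q_i)\ge cl,\qquad\mu(G_i)\le C(\eta_n\lambda_n+l)=o(\sqrt{\lambda_n}),$$
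$$\mu(K_{i,\beta}\setminus K^\circ_{i,\beta})\le Cl^2\lambda_n(l^2\rho_n)^\delta\le\lambda_nn^{-c}.$$
For fixed $i$, the numbers $\mu(K_{i,\beta})\asymp\lambda_n$ differ by $o(\sqrt{\lambda_n})$, by (A.3) and (B1).

Fix a small $\epsilon>0$. By Poisson tail bounds, outside an exceptional event we have, for all $i$ and $\beta$,
$$\Pi(Q_i)\ge1,\qquad\Pi(G_i)\le\epsilon\sqrt{\lambda_n},\qquad|(\Pi-\mu)(K_{i,\beta}\setminus K^\circ_{i,\beta})|\le\epsilon\sqrt{\lambda_n}.$$
The events $F_i=\{\max_\beta|(\Pi-\mu)(K^\circ_{i,\beta})|\le\epsilon\sqrt{\lambda_n}\}$ are independent. By the central limit theorem, their probabilities are bounded below by a positive constant. Outside a further exceptional event, every run of $l$ consecutive indices therefore contains an $i$ for which $F_i$ occurs.

Given $k\in[k_n/A,Ak_n]$, choose such an $i$ in the run just above $U_{n,k}$. On $\Omega_n$, the window $W_i$ contains some $U_{n,k'}$, and Lemma 2.3(a) gives
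$$U_{n,k'}/U_{n,k}=1+O(1/l),\qquad k'/k=1+O(1/l).\tag{A.12}$$
The bias counts $z'_\beta$ at $k'$ lie within $3\epsilon\sqrt{\lambda_n}$ of $\mu(K_{i,\beta})$. Since $H(y)\le(y-1)^2$, (A.4) gives $\Lambda_{\mathcal B}(\mathbf z')\le C\epsilon^2\le1$.

**Step 3: Comparison.** Apply Step 2 with $k=\hat k_n$. By (A.11), (A.12) and Lemma 2.3(b), $e_n(k')=e_n(k)+o(1)$. Hence
$$\mathrm{AIC}_{n,k'}(s^*)=e_n(k')+\tfrac12\Lambda_{\mathcal B}(\mathbf z')+s^*\le e_n(k)+s^*+\tfrac12+o(1).$$
If $\hat s_n(k)>s^*$, then $\min_s\mathrm{AIC}_{n,k}(s)\ge e_n(k)+s^*+1$. It follows that
$$k\big(\Phi_n(k)-\Phi_n(k')\big)\ge\frac12-o(1)-\frac{C(\log n+k_n^2/n)}l>0.$$
This contradicts the choice of $\hat k_n$. Underestimation is excluded by Lemma 2.3(c). $\square$

### A.4. Proofs of Section 5

In both models $\mathbf X$ is regularly varying, with spectral measure concentrated on points $\mathbf 1_\beta/|\beta|$. Since $\pi(y\mathbf 1_\beta/|\beta|)=\mathbf 1_\beta/|\beta|$ for $y\ge1$, the corresponding sets $\beta$ are exactly the extreme directions.

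**Proof of Proposition 5.1.** The extreme directions are the three singletons and $\{1,2,3\}$. Consider $\|\mathbf X\|=3R_0+R_1+R_2+R_3$. The upper bound in (A1) follows because one summand is at least $t/4$. The lower bound follows by restricting three summands to a bounded set.

Let $\beta=\{1,2\}$. By (2.1), $I_\beta$ is nonempty exactly when $R_3<\min\{R_1,R_2\}$. In particular, at most one pair has a nonempty interval. By symmetry it suffices to consider $R_1>R_2>R_3$. Then
$$I_\beta=R_1+(-R_2,\ R_2-2R_3],$$
which has length $D=2(R_2-R_3)$. If this interval reaches $t$, then $R_1\ge t/2$, where the density of $R_1$ is at most $Ct^{-\alpha-1}$. Conditioning on $(R_2,R_3)$ gives (B1) and
$$\mathbb P(t,t+h\in I_\beta)\le Ct^{-\alpha-1}\mathbb E[D;D\ge h]\le Ct^{-\alpha-1}h^{1-\alpha}.$$
This is (B3) with $\delta=\alpha-1$. Dominated convergence gives $q_\beta(t)\sim2\alpha\,\mathbb E[D_+]\,t^{-\alpha-1}$, which is (A2). Restricting to $R_2\in[3,4]$ and $R_3\in[1,2]$ gives (B2). Finally, (A4) holds by exchangeability. $\square$

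**Proof of Proposition 5.2.** Since $\|\mathbf X\|=R+\|\boldsymbol\varepsilon\|$, (A1) holds. Let $\beta\notin\mathcal S$. If $I_\beta$ reaches a large level $t$, then $R$ is large, so the coordinates in $\Gamma$ are the largest ones. For $\beta\subsetneq\Gamma$ the endpoint $b_\beta$ is bounded, so necessarily $\beta\supsetneq\Gamma$.

By (2.1), at large levels $I_\beta$ therefore coincides with $R+J_\beta$. Here $J_\beta$ is a possibly empty interval that depends only on $(\Gamma,\boldsymbol\varepsilon)$, lies in a fixed bounded set, and has mean length $g_\beta$. Conditioning on $(\Gamma,\boldsymbol\varepsilon)$ gives (B1) and
$$q_\beta(t)=\alpha g_\beta t^{-\alpha-1}(1+O(1/t)).$$
This proves (A2). Since $1/u_n\asymp\rho_n$, it also proves (A4) under the stated condition. The probability in (B2) is at least $ct^{-\alpha-1}\mathbb E\min\{h,|J_{\beta_1}|\}\ge ct^{-\alpha-1}\min\{h,1\}$. The probability in (B3) is $O(t^{-\alpha-1})$ and vanishes for $h\ge C$. $\square$
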